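# Exact Least Median of Squares Regression after Random Deletions and on Samples from Any Distribution

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Given $n$ points in $R^d$, the least median-of-squares (LMS) estimator is the center of the narrowest strip that contains half of them. The known exact algorithms take about $n^d$ time. We show that for fixed $d\ge 2$ and *every* point set, if $g\le n/2$ points are deleted at random, then the estimator of the remaining points can be computed exactly in $O((n^d/g)\log^c n)$ expected time, where $c$ is an absolute constant. The algorithm runs on a real RAM, errs with polynomially small probability, and applies to any fixed quantile. It follows that the exact estimator of an independent sample from an arbitrary distribution, with nothing deleted, can be computed in $O(n^{d-1}\log^c n)$ expected time. For the LMS line this is nearly linear. We also give reductions showing that a polynomial improvement of the first bound in the plane, or of the second bound for $d\ge3$, would improve the classical worst-case bound for LMS or for affine degeneracy testing, respectively.

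Keywords: Robust estimation, LMS regression, $k$-enclosing problems, quantile approximation, smoothed analysis.

## 1. Introduction

Given a set of $n$ points in $R^d$, robust regression seeks a hyperplane that fits a majority of the points, regardless of where the others lie. Define a *strip* to be the closed region between two parallel nonvertical hyperplanes, and measure its *width* vertically. We study the following problem.

**Problem definition:** *Given a finite set of points in $R^d$ and a rank $k$, find a strip of minimum width that contains at least $k$ of the points.*

When $k$ is half the number of points, the central hyperplane of this strip is Rousseeuw's least median-of-squares (LMS) estimator [17]. Exact algorithms take roughly $n^d$ time, and the problem is at least as hard as testing for affine degeneracy [7]. Mount, Netanyahu, Piatko, Silverman and Wu [14] avoided the high cost by means of *quantile approximation*. In $O(n\log n)$ time they find a strip that is no wider than the optimum, but may fall short of the required number of points by a small constant fraction. Such a strip need not be close to the optimal one.

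It is natural to ask whether statistical data can really be as hard as the worst case. An answer that assumes a well-behaved distribution is of limited use, because the purpose of the estimator is to tolerate outliers about which nothing is known. We therefore let the points be arbitrary, and we move the slack of quantile approximation from the output to the input. A few points are lost at random, and the problem on the remaining points must be solved exactly. Our main result is that losing $g$ points saves a factor of nearly $g$.

**Theorem 1** *Fix $d\ge2$, $0<q<1$ and $A>0$. Let $P$ be any multiset of $n$ points in $R^d$, let $1\le g\le n/2$, and let $Q$ be obtained from $P$ by deleting $g$ points chosen uniformly at random. There is a randomized real-RAM algorithm which, given only $Q$, $g$ and a rank $k$ with $qn\le k\le n-g$, runs in expected time*

$$O\left(\frac{n^d}{g}\,\log^c n\right),$$

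*where $c$ is an absolute constant. For every $Q$, with probability at least $1-n^{-A}$ over its own random choices, it returns a narrowest strip containing $k$ points of $Q$.*

The constant factor depends only on $d$, $q$ and $A$. A random sample can be regarded as what remains of a larger sample, so for such data no points need actually be deleted.

**Theorem 2** *For fixed $d\ge2$, $A>0$ and a fixed quantile, the LMS estimator of $n$ independent points from any one distribution on $R^d$ can be computed exactly, with error probability at most $n^{-A}$, in $O(n^{d-1}\log^c n)$ expected time. The algorithm and the constants do not depend on the distribution.*

The distribution may have atoms, may include arbitrary contamination, and may depend on $n$. In the plane, the exact estimator thus costs no more than the approximation of Ref. [14], up to logarithmic factors. Two reductions indicate that these exponents are the right ones.

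**Theorem 3** *Fix $d\ge 2$. Suppose that the algorithms assumed below succeed with probability $9/10$. The resulting algorithms succeed with probability $2/3$.*

*(a) If the problem of Theorem 1 with $q=1/8$ can be solved in time $T(n,g)$, then the LMS estimator of any $N$ points in $R^d$ can be computed in time $T(n,g)+O(n)$, provided that $N$ divides $n$ and $N\le c_d\, n/\sqrt{g\log n}$. Here $c_d>0$ is a constant.*

*(b) If $d\ge3$ and the problem of Theorem 2 for the median can be solved in time $T(n)$, then in time $T(O(N\log N))+O(N\log N)$ one can decide whether $N$ given integer points in $R^{d-1}$ include $d$ points on a common nonvertical hyperplane.*

By (a), a planar bound of $n^{2-\delta}/g$ would give a truly subquadratic worst-case algorithm for the LMS line. The problem in (b) is affine degeneracy testing, up to a generic change of coordinates, and its classical bound is $O(N^{d-1})$ [5].

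Section 2 reviews earlier work. Section 3 presents the algorithm and proves Theorem 1, apart from one lemma. Section 4 derives Theorems 2 and 3 and an application to annuli. The deferred lemma is proved in Section 5, and Section 6 lists open questions.

## 2. Background and previous results

### 2.1. Exact and approximate LMS algorithms

Edelsbrunner and Souvaine [6] compute the LMS line in $O(n^2)$ time. In fixed dimension, Erickson, Har-Peled and Mount [7] gave a randomized $O(n^d\log n)$ algorithm, and Bernholt [2] obtained $O(n^d)$. Ref. [7] also reduces affine degeneracy testing to both exact and width-approximate LMS. Our proof of Theorem 3(b) is in the spirit of those reductions. See Fischer [8] for recent work on hardness assumptions in geometry.

Mount, Netanyahu, Romanik, Silverman and Wu [15] gave a branch-and-bound algorithm for the LMS line, and observed that it is fast on realistic data. Our algorithm is also of branch-and-bound type. Its bounds are local quantile approximations, computed by the multilevel sampling method that Matheny and Phillips [12] developed for halfspace discrepancy. It also uses a variant of Mulmuley's randomized trapezoidal decomposition [16] and Megiddo's parametric search [13]. We prove the versions of these tools that we need.

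### 2.2. Randomly perturbed inputs

Theorem 1 is a smoothed bound in the sense of Spielman and Teng [18], although no point is moved. Random deletion was used as a perturbation model for search trees by Manthey and Reischuk [11].

The principle that randomness separates the best solution from its competitors underlies the work of Beier and Vöcking [1] on discrete optimization. The closest statistical result known to us is due to Caponnetto and Rakhlin [3]. They show that, over a Donsker class, the set of functions whose empirical error is within $o(n^{-1/2})$ of the minimum has diameter tending to zero in probability. We need a quantitative statement that holds at every scale and for every input. We know of no earlier bound for exact LMS that improves on the worst case for all distributions.

## 3. The algorithm

We write $\tilde O(\cdot)$ to hide a constant depending on $d,q,A$ and a factor $\log^c n$ with $c$ absolute. We assume that $n$ is large. An event holds *with high probability* if its failure probability can be made smaller than any prescribed power of $1/n$ by adjusting constants. We freely take unions over $n^{O(1)}$ events, where the exponent depends only on $d$.

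If $g<\log^5 n$, the algorithm of Ref. [7] is fast enough, so assume otherwise. In the analysis, each point is deleted independently with probability $\epsilon=g/n$. Exactly $g$ points are then deleted with probability at least $1/(n+1)$. Hence statements that hold with high probability carry over to the model of Theorem 1.

### 3.1. Slabs and depth

Write the points as $(x_i,y_i)$ with $x_i\in R^{d-1}$. Let $a_i=(x_i,1)$, and define the residual $r_i(\theta)=y_i-a_i\cdot\theta$ for $\theta\in R^d$. For a given width $w>0$, the *slab* of point $i$ is

$$S_i=\{\theta : |r_i(\theta)|\le w/2\}.$$

Its *boundaries* are the two hyperplanes $r_i=\pm w/2$. The *depth* of $\theta$ is the number of points of $Q$ whose slabs contain $\theta$. The optimal width $w^*$ is the least $w$ for which some $\theta$ has depth at least $k$.

We may assume the following form of general position.

(G) *No strip has more than $d+1$ points of $P$ on its boundary.*

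To ensure this, replace $y_i$ symbolically by $y_i+\eta^i$, with $\eta$ infinitesimal [4]. Any $d+2$ vectors $(a_i,\pm\frac12)$ are linearly dependent. A violation of (G) would therefore give a nontrivial linear relation among the $y_i$, which the perturbation excludes. The minimum width of each subset is continuous in the $y_i$, so an optimal $k$-subset of the perturbed points is optimal for the original points. All our tests are linear in the $y_i$. They depend only on the relative order of the indices, and so can be carried out without knowing $P$. By (G), $w^*>0$.

If the vectors $a_i$ of $Q$ do not span $R^d$, we drop a coordinate and solve the problem in $O(n^{d-1}\log n)$ time by the worst-case method. Otherwise, since slabs are closed, the maximum depth is attained at a vertex of the arrangement of the boundaries of $Q$.

### 3.2. Slices and pieces

Fix $w$ until Section 3.5. A *slice* is a two-dimensional flat obtained by intersecting one boundary from each of $d-2$ points with linearly independent $a_i$. For $d=2$ the only slice is $R^2$. The maximum depth is attained in a slice defined by points of $Q$. The algorithm uses only these slices, but the analysis considers all slices defined by points of $P$.

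The boundaries that cross a slice meet it in *lines*, whose directions do not depend on $w$. In each slice we choose a random direction to be vertical, so that no line is vertical. These directions are regarded as fixed from now on.

Give each point two independent marks $u_i,u_i'$, uniform in $[0,1]$. Set

$$p_j=\frac{2^j\log n}{n},\qquad R_j=\{i\in Q: u_i\le p_j\},\qquad M_j=\frac{Cn}{2^j},$$

where $C$ is a large constant. We use only levels $j$ with $p_j\le1$.

Each slice is subdivided hierarchically into closed, possibly unbounded trapezoids, called *pieces*. The slice itself is the piece of level $-1$. The children of a piece of level $j-1$ are formed in two steps. First cut the piece along the lines of $R_j$. Then cut each resulting convex face vertically through each of its vertices. Vertical cuts made at earlier levels are never removed. The pieces of level $j$ depend only on $R_0,\dots,R_j$.

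We use three terms.

- A point of $P$ *conflicts* with a piece if one of its boundaries meets the piece.
- A piece of level $j$ is *cornered* if two nonparallel lines of $R_j$ meet at one of its corners.
- A piece is *flush* with an ancestor if its left side is contained in the left side of the ancestor, or if both are unbounded to the left. A side may be a single point, and a piece counts as its own ancestor.

If a child is not flush with its parent, then its left side passes through a vertex formed by two lines of $R_j$, so it is cornered. Following parents upward, we obtain:

(F) *A descendant of a piece $\pi$ is flush either with $\pi$ or with a cornered descendant of $\pi$.*

By (G), a point of $R^d$ lies in $O(1)$ slices and on $O(1)$ lines in each. It is therefore a corner of $O(1)$ pieces of any one level.

**Lemma 1** *With high probability, the following hold for every piece $\pi$ of level $h$ and every $j\ge h$.*

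*(a) At most $M_h$ points conflict with $\pi$, and $O(2^{j-h}\log n)$ of them are in $R_j$.*

*(b) At level $j$, the piece $\pi$ has $\tilde O(2^{j-h})$ descendants flush with it, and $\tilde O(4^{j-h})$ descendants in all.*

*For any fixed $Q$, the same holds over the marks alone, with $Q$ in place of $P$.*

Proof. Each point belongs to $R_j$ independently, with probability between $p_j/2$ and $p_j$. As a trapezoid ranges over $R^d$, its set of conflicting points takes $n^{O(1)}$ values. So does the set of points having a boundary that cuts the trapezoid in two.

With high probability, every set of the second kind with at least $M_h/2$ members meets $R_h$. No line of $R_h$ cuts a piece of level $h\ge0$, so fewer than $M_h/2$ points cut $\pi$. A boundary that meets $\pi$ without cutting it contains a face of $\pi$, and by (G) there are $O(1)$ of these. This proves the first part of (a), which is trivial for $h=-1$. The second part follows by applying Chernoff's bound to all sets of the first kind.

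The descendants flush with $\pi$ are stacked vertically just to the right of its left side. Consecutive ones are separated by distinct lines of $R_j$ that cut $\pi$. So there are $\tilde O(2^{j-h})$ of them by (a). For $h<l\le j$, the lines of $R_l$ form $\tilde O(4^{l-h})$ vertices in $\pi$, which bounds the number of cornered descendants of level $l$. By (F), the total is $\sum_{l=h}^j\tilde O(4^{l-h}2^{j-l})=\tilde O(4^{j-h})$. □

### 3.3. Quantile approximation within a piece

Let $Y(\pi)$ be the maximum depth in a piece $\pi$. Its *base count* $b(\pi)$ is the number of points of $Q$ that do not conflict with $\pi$ and whose slabs contain $\pi$. At level $h$ we have $b(\pi)\le Y(\pi)\le b(\pi)+M_h$.

**Lemma 2** *Suppose that we are given a piece $\pi$ of level $j$, its base count, its conflicting points in $Q$, and a number $t$ with $\log^2 n\le t\le M_j$. With high probability over the marks, $Y(\pi)$ can be estimated to within $t$ in time $\tilde O(M_j+(M_j/t)^2)$. We also obtain a point whose depth is at least the estimate minus $t$.*

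Proof. Let $I$ be the first level with $M_I\le t/2$. Then $p_I=O(1/\log n)$ and $2^{I-j}=O(M_j/t)$. We construct all descendants of $\pi$ down to level $I$ and estimate their base counts.

Let $\tau$ be a descendant of level $h<I$, and let $\tau'$ be a child of $\tau$. The difference $b(\tau')-b(\tau)$ counts a subset of the at most $M_h$ points in conflict with $\tau$. We count only the members of this subset that satisfy

$$u_i'\le s_h=\min\left(1,\frac{M_h\log^4n}{t^2}\right),$$

and divide by $s_h$. If $s_h=1$ there is no error. Otherwise, since the marks $u_i'$ are independent of the pieces and $M_h>t/2$, Bernstein's inequality bounds the error with high probability by

$$O\left(\sqrt{\frac{M_h\log n}{s_h}}+\frac{\log n}{s_h}\right)=O\left(\frac{t}{\log^{3/2}n}\right).$$

Over $O(\log n)$ levels these errors add up to at most $t/2$. We return the largest estimated base count at level $I$, together with a point of the corresponding piece. The accuracy follows from $M_I\le t/2$.

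At a descendant of level $h$ we store only two lists of conflicting points: those in $R_I$, and those with $u_i'\le s_h$. With high probability both have length $\tilde O(4^{I-h})$. Since $s_h$ does not increase with $h$, the lists of the $\tilde O(1)$ children are found by scanning those of the parent. There are $\tilde O(4^{h-j})$ descendants of level $h$. So, after one scan of the input, each level costs $\tilde O(4^{I-j})$. □

### 3.4. The decision algorithm

Let $J$ be the largest integer with $2^J\le g/\log^5n$, and for $0\le j\le J$ let

$$t_j=\sqrt{\frac{g}{2^j\log n}}.$$

Then $\log^2n\le t_j\le M_j$. Up to a logarithmic factor, $t_j$ is the standard deviation of the number of deletions among $M_j$ points. The following algorithm decides whether some point has depth at least $k$.

(1) Let the *survivors* of level $-1$ be all slices defined by points of $Q$.

(2) For $j=0,\dots,J$, do the following.

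- Construct the children of all survivors of level $j-1$, with their base counts and their conflicting points in $Q$.
- Estimate $Y(\pi)$ to within $t_j$ for each child $\pi$, using Lemma 2.
- If some estimate is at least $k+t_j$, stop and answer yes.
- Otherwise, the survivors of level $j$ are the children whose estimates are at least $k-t_j$.

(3) Compute $Y(\pi)$ exactly for each survivor of level $J$, by sorting the crossings along each conflicting line and each side of $\pi$. Answer yes if and only if some $Y(\pi)\ge k$.

Without pruning there would be about $4^jn^{d-2}$ pieces at level $j$. The next lemma is the only place where the deletions are needed. It is proved in Section 5.

**Lemma 3** *With high probability over the deletions and the marks, at every level $j\le J$ at which the algorithm does not stop, there are $\tilde O(2^jn^{d-2})$ survivors.*

**Lemma 4** *For every $Q$, with high probability over the marks, the algorithm answers correctly, and with a yes answer it supplies a point of depth at least $k$. With high probability over the deletions and the marks, it runs in $\tilde O(n^d/g)$ time.*

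Proof. Suppose that all estimates are accurate. An early yes comes with a point of depth at least $k$ by Lemma 2, and a piece with $Y(\pi)\ge k$ is never discarded. This gives correctness.

By Lemmas 1 and 3, level $j$ examines $\tilde O(2^jn^{d-2})$ pieces. Each costs

$$\tilde O\left(M_j+\frac{M_j^2}{t_j^2}\right)=\tilde O\left(\frac{n^2}{2^jg}\right).$$

So each of the $O(\log n)$ levels costs $\tilde O(n^d/g)$. Step (3) treats $\tilde O(gn^{d-2})$ pieces at a cost of $\tilde O(M_J^2)=\tilde O(n^2/g^2)$ each. □

### 3.5. Finding the optimal width

As $w$ varies, the lines of a slice translate at constant speeds. Every geometric test of the decision algorithm is therefore the sign of an affine function of $w$ determined by $O(1)$ points.

Call a value *critical* if it is a root of such a function for points of $P$, or if it is the minimum width of a strip containing some set of at most $d+1$ points of $P$. There are $n^{O(1)}$ critical values, and by Helly's theorem $w^*$ is one of them. Between consecutive critical values, neither the execution nor the correct answer changes. Using the same marks for all $w$, a union bound shows that Lemma 4 holds for all $w>0$ simultaneously.

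The tests can be arranged in $O(\log^2n)$ rounds, with no dependence among the tests of a round. Indeed, all pieces of a level are processed together. Subdividing a piece involves $O(\log n)$ lines, so all tests that might be needed for it can be made at once. Lemma 2 has $O(\log n)$ levels, and Step (3) can use a sorting network.

We now apply parametric search [13]. Simulate the decision algorithm at an unknown $w$ just below $w^*$. In each round, compute the positive roots of the tests, and locate $w$ among them by binary search, using the decision algorithm itself. At the end we have an open interval $(w_1,w_2)$ with $w_1<w^*\le w_2$, throughout which the execution is the same and the answer is no. Hence $w_2=w^*$, and one further call at $w^*$ supplies an optimal strip.

There are $O(\log^3n)$ calls, so the total time is $\tilde O(n^d/g)$ with high probability. To bound the expected time, interleave the computation with a polynomial-time exhaustive search and stop when either finishes. This proves Theorem 1.

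**Remark:** The optimal strip for $Q$ at rank $k-g$ contains at least $k-g$ points of $P$, and is no wider than the optimal strip for $P$ at rank $k$. It is thus a quantile approximation for $P$ in the sense of Ref. [14], in addition to being exact for $Q$.

## 4. Applications

### 4.1. Random samples

Let $P$ consist of $2n$ independent points from a distribution $\mu$, and delete $n$ of them at random. The remaining points are an independent sample of size $n$ from $\mu$. Theorem 1 holds for every $P$, and its algorithm never sees the deleted points. Averaging over $P$ proves Theorem 2.

Taking $\mu$ to be an empirical distribution covers bootstrap samples of arbitrary data. The same argument covers samples drawn without replacement from any population of size at least $2n$.

### 4.2. Minimum area annulus

As observed in Ref. [14], lifting $z\in R^2$ to $(z,|z|^2)$ maps an annulus of area $\pi w$ to a strip of width $w$. An optimal strip has data points on both boundaries, so it corresponds to an annulus. Hence, for a fixed quantile, the planar annulus of minimum area can be found exactly, with high probability, in $\tilde O(n^3/g)$ expected time after $g$ random deletions. For a sample from any distribution the time is $\tilde O(n^2)$.

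### 4.3. Reductions from worst-case problems

**Proof of Theorem 3(a).** Given $N\ge2$ points, let $P$ contain $n/N$ copies of each, and delete $g$ copies at random. Strips cut out $N^{O(1)}$ subsets of the given points. By Hoeffding's inequality for sampling without replacement [10], with high probability every such subset of size $K'$ retains

$$K'(n-g)/N\pm O(\sqrt{g\log n})$$

copies. If $c_d$ is small enough, the error is less than $(n-g)/(2N)$. Let $K=\lceil N/2\rceil$ and $k=\lceil(K-\frac12)(n-g)/N\rceil\ge n/8$. A strip then contains at least $k$ points of $Q$ if and only if it contains at least $K$ of the given points. □

**Proof of Theorem 3(b).** Let the given points be $(z_i,v_i)\in Z^{d-2}\times Z$, with coordinates at most $U\ge1$ in absolute value. Call a subset *flat* if it lies on a nonvertical hyperplane. Let $\eta=1/(3d\cdot d!\,U^d)$, and define $\mu$ as follows.

- With probability $3/4$, draw an *axis point*, with $x=0$ and $y$ uniform in $[0,\eta]$.
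- With probability $1/(4N)$ for each $i$, draw the *far point* with $x=(z_i,1)$ and $y=v_i$.

Take $n=O(N\log N)$ large enough that, with high probability, each far point occurs $(1\pm\frac1{3d})\frac n{4N}$ times. Let $k=\lceil n/2\rceil$. Let $W(m)$ be the length of the shortest interval containing $m$ axis points. With probability one, $W$ is strictly increasing. A strip containing $k$ sample points, exactly $f$ of its points being far, has width at least $W(k-f)$.

This width is attained for any flat subset with $f$ occurrences. Suppose that the subset satisfies $v_i=\beta\cdot(z_i,1)$. Take the center of the best interval as the intercept, and subtract it from the last coordinate of $\beta$. The far points of the subset then have residual zero.

Conversely, an optimal strip has width at most $\eta$ and contains an axis point. If $\beta$ is its slope vector, its far points satisfy $|v_i-\beta\cdot(z_i,1)|\le2\eta$. Suppose that they were not flat. Cramer's rule would give integers $\lambda_i$, at most $d$ of them nonzero and each at most $d!\,U^d$ in absolute value, with $\sum\lambda_i(z_i,1)=0$ and $\sum\lambda_iv_i\ne0$. Then $1\le|\sum\lambda_iv_i|\le 2\eta d\cdot d!\,U^d<1$, a contradiction.

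So the far points of an optimal strip form a flat subset with the largest possible number of occurrences. Since $d(1-\frac1{3d})>(d-1)(1+\frac1{3d})$, this subset has at least $d$ members if and only if some flat subset does. □

## 5. Proof of Lemma 3

As we move along a line in parameter space, each slab that we enter or leave contributes a random step to the depth, according to whether its point was deleted. We first show that a random walk is seldom near its maximum, whatever its drift. Two obstacles then remain. A thin slab is left immediately after it is entered, so its two steps cancel. Also, we must control maxima over whole pieces, and not only depths on a line. These are handled by Claims 2 and 3.

### 5.1. Walks with arbitrary drift

**Claim 1** *Let $\xi_i$, $1\le i\le n$, be independent Bernoulli variables with a common mean $\epsilon'\in[\epsilon,2/3]$. Let $t\ge1$, and let $G_1,\dots,G_N$ be disjoint sets of indices, each of size at least $C_1t^2(\log n)/\epsilon$, where $C_1$ is a sufficiently large constant. For fixed signs and fixed integers $e_1,\dots,e_N$, put*

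$$Z_m=\sum_{i\in G_m}\pm\xi_i,\qquad X_m=e_m+Z_1+\dots+Z_m.$$

*With high probability, only $O(\log n)$ indices $m$ satisfy $X_m\ge\max_lX_l-t$.*

Proof. Let $\zeta$ be any prescribed power of $1/n$. We first show that for every integer $h$,

$$\Pr(h-t\le Z_m\le h)\le2\Pr(Z_m>h)+\zeta.\tag{1}$$

Condition on the variables of $G_m$ that carry the less frequent sign. Up to a sign and a shift, $Z_m$ is then a binomial variable $B$ with $L\ge|G_m|/2$ trials and mean $\nu=L\epsilon'\ge\frac12C_1t^2\log n$. By Chernoff's bound, $|B-\nu|\le\Lambda$ except with probability $\zeta$, where $\Lambda=c_1\sqrt{\nu\log n}$ and the constant $c_1\ge1$ depends only on the exponent of $\zeta$. For $|s-\nu|\le2\Lambda$,

$$\frac{\Pr(B=s+1)}{\Pr(B=s)}=\frac{(L-s)\epsilon'}{(s+1)(1-\epsilon')}=1+O(\Lambda/\nu).$$

Take a value within $\Lambda$ of $\nu$, and shift it by $\lfloor t\rfloor+1\le\Lambda$ in either direction. Its probability changes by a factor of at most $\exp(O(t\Lambda/\nu))=\exp(O(c_1/\sqrt{C_1}))\le2$. This proves (1).

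Now fix an integer $h$. Call step $m$ a *hit* if $h-t\le X_m\le h$, and an *overshoot* if $X_m>h$. By (1), whatever the past, the probabilities $\alpha$ of a hit and $\beta$ of an overshoot at the next step satisfy $\alpha\le2\beta+\zeta$.

We assert that, with $s$ steps remaining, the probability of at least $l$ further hits and no overshoot is at most $(2/3)^l+s\zeta$. This is clear if $s=0$ or $l=0$. Otherwise, by induction on $s$, the probability is at most

$$\alpha\left(\tfrac23\right)^{l-1}+(1-\alpha-\beta)\left(\tfrac23\right)^l+(s-1)\zeta=\left(\tfrac23\right)^l\left(1+\tfrac\alpha2-\beta\right)+(s-1)\zeta\le\left(\tfrac23\right)^l+s\zeta.$$

The maximum of the walk has at most $N(2n+1)$ possible values. Take a union bound over these values of $h$, with $l$ a large multiple of $\log n$. □

### 5.2. Avoiding thin slabs

By the $\epsilon$-net theorem [9], there is a set of $O(1)$ points of $P$, called *anchors*, such that every strip containing at least $qn/2$ points of $P$ contains an anchor.

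Let $\ell$ be a line formed by intersecting boundaries of $d-1$ points of $P$ with independent $a_i$. For each anchor whose residual is not constant on $\ell$, divide the part of $\ell$ inside the anchor's slab into $d+1$ equal closed segments. We call these the *canonical segments* of $\ell$. There are $O(1)$ of them, and they depend only on $P$ and $w$.

A point $i\in P$ is *long* on a canonical segment $\sigma$ if exactly one point of $\sigma$, its *crossing*, lies on a boundary of $S_i$. The part of $\sigma$ on one side of the crossing is then inside $S_i$, and the part on the other side is outside.

**Claim 2** *Let $v$ be the intersection of boundaries of $d$ points with independent $a_i$, and suppose that $v$ lies in at least $qn/2$ slabs of $P$. Then one of these $d$ points is long, with crossing $v$, on a canonical segment of the line formed by the other $d-1$ boundaries.*

Proof. Number the points $1,\dots,d$, and let point $0$ be an anchor whose slab contains $v$. Write $a_0=\sum_{i=1}^d\alpha_ia_i$. The last coordinates give $\sum\alpha_i=1$, so $|\alpha_i|\ge1/d$ for some $i$.

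Let $\ell$ be the line formed by the boundaries other than that of point $i$. Along $\ell$, the residual $r_i$ varies and the other $d-1$ residuals are constant. Hence any change in $r_0$ equals $\alpha_i$ times the change in $r_i$. In particular $r_0$ is not constant, and $v$ lies in a canonical segment $\sigma$ over which $r_0$ varies by $w/(d+1)$. Over $\sigma$, the residual $r_i$ varies by at most $dw/(d+1)<w$. So $\sigma$ does not reach the other boundary of $S_i$. □

### 5.3. Counting cornered survivors

Fix a level $j\le J$. We show that $\tilde O(2^jn^{d-2})$ of its survivors are cornered. If $M_j>qn/4$, then $j=O(1)$, and this follows from Lemma 1(b). So assume that $M_j\le qn/4$.

On each canonical segment, sort the long points by their crossings, breaking ties by index. Divide them into consecutive *blocks* of $4\lceil M_j\rceil$ points, where the last block may be smaller. The blocks depend only on $P$ and $w$. So with high probability each contains $O(\log n)$ points of $R_j$, which is fewer than $M_j$.

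Condition on an outcome of $R_0,\dots,R_j$ for which this holds, and for which every piece of level $j$ has at most $M_j$ conflicting points. The pieces of level $j$ in all slices of $P$ are now fixed. The points outside $R_j$ are still deleted independently, each with probability

$$\epsilon'=\frac{\epsilon}{1-p_j(1-\epsilon)}\in[\epsilon,2/3].$$

For each cornered piece, fix a corner $v$ at which two nonparallel lines of $R_j$ meet. Then $v$ is the intersection of $d$ independent boundaries: two from $R_j$, and the $d-2$ that define the slice. If $v$ lies in at least $qn/2$ slabs of $P$, Claim 2 gives a canonical segment and a long point on it with crossing $v$. We *assign* the piece to the block of this long point. The piece has *type 1* if the long point is one of the two from $R_j$, and *type 2* if it is one of the $d-2$ that define the slice. The assignment does not depend on the remaining randomness.

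Suppose that the algorithm does not stop at level $j$, and that its estimates are accurate. Every piece examined at this level has $Y\le k+2t_j$, and every piece discarded earlier has $Y<k$. The maximum depth is attained in a slice of $Q$, so the depth is at most $k+2t_j$ throughout $R^d$. On the other hand, each survivor has $Y\ge k-2t_j$.

Call a piece *high* if its value $Y$ is within $4t_j$ of the maximum depth in $R^d$. We have shown that every survivor is high. Moreover, the corners of a survivor have depth at least $k-2t_j-M_j\ge qn/2$, so every cornered survivor is assigned. It therefore suffices to count the assigned pieces that are high.

**Claim 3** *Consider a fixed collection of pieces assigned to the blocks of one canonical segment, with at most $\lambda$ pieces per block. With high probability, $O(\lambda\log^2n)$ of them are high.*

Proof. Set aside the at most $\lambda$ pieces of the first block. Split the rest into $2\lambda$ families, so that each family has at most one piece per block and uses blocks of only one parity. Each piece of a family is then preceded by a full block of its own, to which no piece of the family is assigned.

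Consider a family of $N$ pieces. Call a point *free* if it is not in $R_j$ and conflicts with no piece of the family. At most $NM_j$ points conflict with the family. So for at least half of its pieces, the preceding block has at most $2M_j$ conflicting points, and hence at least $M_j$ free points. Let these pieces form a *group*, and repeat the argument with the rest of the family. This splits the family into $O(\log n)$ groups.

Let $\pi_1,\pi_2,\dots$ be the pieces of one group, in order along the segment. Let $G_m$ be the set of points of the block preceding $\pi_m$ that were free when the group was formed. Condition on the deletions of all points outside $\bigcup_mG_m$, and let $\xi_i$ indicate that point $i$ is deleted.

A point $i\in G_l$ conflicts with no $\pi_m$. Its slab therefore either contains $\pi_m$ or misses it, according to whether it contains the chosen corner of $\pi_m$. This corner lies strictly after the crossing of $i$ if $m\ge l$, and strictly before it if $m<l$. Since $i$ is long, its contribution to the depth is constant on $\pi_m$ and equals

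$$(1-\xi_i)\bigl(\chi_i+\kappa_i\,[m\ge l]\bigr).$$

Here $\chi_i\in\{0,1\}$ and $\kappa_i=1-2\chi_i$ do not depend on $m$, and the bracket is 1 if the condition holds and 0 otherwise. Summing over $i$ gives

$$Y(\pi_m)=e_m-\sum_{l\le m}\sum_{i\in G_l}\kappa_i\xi_i-\sum_l\sum_{i\in G_l}\chi_i\xi_i,$$

where the $e_m$ are fixed integers. The last term is the same for all $m$, and the rest is a walk of the form treated in Claim 1. Furthermore,

$$|G_l|\ge M_j=C\,t_j^2(\log n)/\epsilon.$$

If $C\ge16C_1$, Claim 1 applies with $t=4t_j$. With high probability, only $O(\log n)$ pieces of the group have values $Y$ within $4t_j$ of the largest value in the group, and only these can be high. There are $O(\lambda\log n)$ groups in all. □

Each crossing is a corner of $O(1)$ pieces, and $|R_j|=\tilde O(2^j)$. We apply Claim 3 to the two types separately.

For type 1, the line is defined by one point of $R_j$ and $d-2$ other points, so there are $\tilde O(2^jn^{d-2})$ canonical segments to consider. The long point belongs to $R_j$, so $\lambda=O(\log n)$.

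For type 2, which occurs only if $d\ge3$, the line is defined by two points of $R_j$ and $d-3$ other points. There are $\tilde O(4^jn^{d-3})$ canonical segments, and $\lambda=O(M_j)=O(n/2^j)$.

In both cases the number of high pieces is $\tilde O(2^jn^{d-2})$, as required.

### 5.4. Counting all survivors

By (F), a survivor of level $j$ is flush with its slice or with a cornered ancestor of some level $h\le j$. Such an ancestor is itself a survivor. By Lemma 1(b) and Section 5.3, the number of survivors of level $j$ is at most

$$O(n^{d-2})\cdot\tilde O(2^j)+\sum_{h=0}^j\tilde O(2^hn^{d-2})\cdot\tilde O(2^{j-h})=\tilde O(2^jn^{d-2}).$$

This completes the proof of Lemma 3.

## 6. Discussion

For fixed dimension and quantile, the inputs that make exact LMS regression expensive are fragile. Deleting $g$ random points saves a factor of nearly $g$, and sampling from any distribution saves a factor of nearly $n$. We have not tried to minimize the logarithmic factors, and the algorithm has not been implemented. Several questions remain.

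1. For $d\ge3$, the reductions of Theorem 3 account for a cost of about $\max(n^{d-1},n^d/g^{d/2})$ if the classical worst-case bounds are optimal. Our upper bound is about $n^d/g$. What is the correct bound for intermediate $g$?

2. Is there a similar saving for the minimum width annulus, or for the minimum volume annulus with $d>2$? Claim 2 uses the fact that the residuals are affine in the parameters.

3. Is there an algorithm for the LMS line that never errs and runs in $O(n\log n)$ expected time on samples from every distribution?
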